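\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{The Dagum Family on Arbitrary Sets:\\ Equivalence of Gaussian Measures and the Hurst Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dagum covariance function $1-\{r^\delta/(1+r^\delta)\}^{\lambda}$ lets the fractal dimension $D$ and the Hurst coefficient $H$ of a Gaussian random field vary separately. For $0<\delta<2$ and $0<\delta\lambda<2$, we determine when two centred Gaussian measures from this family are equivalent on a set $E$, for every $E\subset\R^d$ and every $d$.

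For bounded sets, where variance and scale may vary as well, the answer is given by an integral of the packing numbers of $E$. It follows from a general test for spectral densities with power tails whose relative difference eventually has one sign and decays regularly. The exponent that a Dagum model contributes to the test doubles on the self-affine line $D+H=d+1$.

For compact parameter sets that avoid this line, and arbitrary sites in a bounded region, we find a necessary and sufficient condition for consistent estimation of $H$. Maximum likelihood is consistent under this condition, and is asymptotically normal and efficient under a further condition on the spacings. In particular, off the line, the Hurst coefficient of a long memory Dagum field can be recovered from any planar window, however small.
\end{abstract}

\section{Introduction}

The question of what one realization of a Gaussian random field reveals about its covariance function goes back to the dichotomy of Feldman and H\'ajek \cite{Hajek,IR}. Two Gaussian measures, restricted to a set $E$ of sites, are either orthogonal or equivalent. In the first case the data separate them without error. In the second no consistent test exists, and kriging with the wrong model is asymptotically harmless \cite{Stein}. For stationary fields on bounded sets, the standard tool is the sufficient spectral condition of Skorokhod and Yadrenko \cite{SY}.

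The Dagum family \cite{PMZP,BMP} shares with the Generalized Cauchy family \cite{GS} the property that roughness and long memory are governed by different parameters. Faouzi, Porcu, Kondrashuk and Malyarenko \cite{FPKM} obtained integral representations and expansions for its spectral density. They state that the local and the global parameter can be estimated independently, and they leave open the characterization of equivalent Gaussian measures within the family.

Much is known for other models. Zhang \cite{Zhang} settled the Mat\'ern case for $d\le3$, and Bevilacqua and Faouzi \cite{BF} studied the Generalized Cauchy case. Anderes \cite{Anderes} showed that the second irregular term of a covariance function becomes estimable in high dimension, which gives orthogonality of Mat\'ern measures for $d>4$. Bolin and Kirchner \cite{BK} treat Whittle--Mat\'ern fields on bounded domains in all dimensions. Recently, Castruccio \cite{Cas} gave a dichotomy for general parametric families in terms of a jet of the spectral density. Whenever a second term is visible, these orthogonality results require $E$ to have interior points. We know of no necessary and sufficient condition for general sets, such as fractal or clustered networks. Likelihood theory with unknown smoothness is developed in \cite{KKM,Unified} for quasi-uniform designs.

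This paper solves the problem left open in \cite{FPKM}, for $0<\delta<2$, $0<\delta\lambda<2$ and every set of sites. Two different mechanisms make the Hurst coefficient visible. One is the expected one, through pairs of distant sites. The other works through sites that accumulate, and is measured by their packing numbers. We then show that maximum likelihood exploits the second mechanism at arbitrary sites in a bounded region, when the parameters range over a compact set that avoids the self-affine line.

Section \ref{sec2} collects the background material. The results, in Section \ref{sec3}, come in three parts: a general test for bounded sets, the characterization for the Dagum family, and the estimation of the Hurst coefficient. Section \ref{sec4} contains a short discussion. All proofs are in the Appendix.

\section{Background Material}\label{sec2}

\subsection{The Dagum Family, Fractal Dimension and the Hurst Effect}

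Let ${\cal D}_{\lambda,\delta}(r)=1-\{r^\delta/(1+r^\delta)\}^\lambda$. We add a variance $\sigma^2>0$ and a scale $a>0$, and put
\[
\phi_\theta(r)=\sigma^2{\cal D}_{\lambda,\delta}(r/a),\qquad \theta=(\sigma^2,a,\alpha,\delta),\qquad \alpha=\delta\lambda .
\]
\emph{Throughout, $0<\alpha<2$ and $0<\delta<2$ for every Dagum model.} We write $P_\theta$ for the law of the centred Gaussian field $Z$ on $\R^d$ with covariance $\phi_\theta(|\bs-\bs'|)$. Its fractal dimension is $D=d+1-\alpha/2$. For $\delta<1$ it has long memory with Hurst coefficient $H=1-\delta/2$, and we keep this notation for all $\delta$. The relation $D+H=d+1$ of self-affine fields reads $\alpha+\delta=2$. We call this the \emph{self-affine line}.

A spectral density $f$ is normalized so that the covariance is $\int e^{i\bz\cdot\bs}f(\bz)\dd\bz$. As $|\bz|\to\infty$, the Dagum density satisfies
\begin{equation}\label{expansion}
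f_\theta(\bz)=\frac{\sigma^2a^{-\alpha}}{|\bz|^{d+\alpha}}\Big\{\omega(\alpha)-\lambda\,\omega(\alpha+\delta)\zeta+\frac{\lambda(\lambda+1)}2\,\omega(\alpha+2\delta)\zeta^2+O(\zeta^3)\Big\},
\end{equation}
where $\zeta=(a|\bz|)^{-\delta}$ and
$\omega(p)=2^p\pi^{-d/2-1}\Gamma(\frac{d+p}2)\Gamma(1+\frac p2)\sin\frac{\pi p}2$.
This expansion appears in \cite[Theorem 5]{FPKM}. Lemma \ref{lem:dagum} proves the uniform version that we need. Its second term vanishes exactly on the self-affine line, so we define
\[
\delta^*=\delta\quad\text{if }\alpha+\delta\ne2,\qquad \delta^*=2\delta\quad\text{if }\alpha+\delta=2 .
\]

We write $u\asymp v$ if $u/v$ lies between two positive constants. An even integrable function $f$ on $\R^d$ is a spectral density \emph{of order $\alpha>0$} if it is bounded away from zero on bounded sets and $f(\bz)\asymp|\bz|^{-d-\alpha}$ for large $|\bz|$.

\subsection{Equivalence of Gaussian Measures}

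Let $P_0,P_1$ be centred Gaussian measures with nonsingular covariance matrices $\Sigma_0,\Sigma_1$ on each finite set $X$. Let $m_1,\dots,m_n$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$, and put
\begin{equation}\label{J}
J(X)=\sum_k\frac{(m_k-1)^2}{m_k}=\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}\big\|_{\HS}^2,
\qquad J(E)=\sup_{X\subset E\text{ finite}}J(X),
\end{equation}
where $\HS$ denotes the Hilbert--Schmidt norm. The Feldman--H\'ajek theorem \cite{Hajek,IR} says that the laws of $\{Z(\bs):\bs\in E\}$ are equivalent if $J(E)<\infty$ and orthogonal otherwise. In the first case, the difference of the covariances is represented by a Hilbert--Schmidt operator on the closed span of $\{Z(\bs):\bs\in E\}$ in $L^2(P_0)$.

\subsection{Packing Numbers and Spacings}

A set is \emph{$r$-separated} if its points are at mutual distance at least $r$. It is \emph{uniformly discrete} if it is $r$-separated for some $r>0$. For bounded $E$, let $N(E,r)$ be the largest cardinality of an $r$-separated subset, and put
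\[
\cI_\kappa(E)=\int_0^1\{N(E,r)-1\}\,r^{2\kappa-1}\dd r,\qquad \kappa>0 .
\]
This is finite if the upper box dimension of $E$ is less than $2\kappa$, and infinite if it is greater.

Let $X$ be a set of $n$ points with $\diam X\le1$. We order it as $\bs_1,\dots,\bs_n$, starting anywhere and taking for $\bs_j$ a point farthest from $\{\bs_1,\dots,\bs_{j-1}\}$. The \emph{spacing} $\ell_j$ is this distance, and $\ell_1=1$. Thus $\ell_1\ge\dots\ge\ell_n$. This ordering is used for covariance matrices in \cite{SSO}. The first $j$ points are $\ell_j$-separated, and for $j\ge2$ the closed balls of radius $\ell_j$ about the first $j-1$ points cover $X$. Comparing volumes gives $j\le i(3\ell_i/\ell_j)^d$ for $i\le j$, that is,
\begin{equation}\label{doubling}
\ell_j\le3(i/j)^{1/d}\ell_i,\qquad i\le j .
\end{equation}

\section{Theoretical Results}\label{sec3}

\subsection{A Test for Equivalence on Bounded Sets}

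We start with a result that is not tied to the Dagum family and allows any finite smoothness.

\begin{theorem}\label{thm1}
Let $P_0,P_1$ be centred stationary Gaussian measures with spectral densities $f_0,f_1$ of the same order $\alpha>0$. Suppose that, for large $|\bz|$, the function $f_1/f_0-1$ has constant sign and
\[
|f_1(\bz)/f_0(\bz)-1|\asymp\psi(1/|\bz|).
\]
Here $\psi:(0,1]\to(0,\infty)$ is nondecreasing, $\psi(0+)=0$, and $\psi(r)/r^{q}$ is nonincreasing for some $q>0$. Then $P_0$ and $P_1$ are equivalent on a bounded set $E\subset\R^d$ if and only if
\begin{equation}\label{test}
\int_0^1N(E,r)\dd\{\psi(r)^2\}<\infty .
\end{equation}
\end{theorem}

If $E$ has interior points, then $N(E,r)\asymp r^{-d}$, and (\ref{test}) is the Skorokhod--Yadrenko condition that $f_1/f_0-1$ be square integrable at infinity. In general, the volume of the frequency ball of radius $1/r$ has to be replaced by $N(E,r)$. For instance, consider two Mat\'ern densities $c(a_i^{-2}+|\bz|^2)^{-\nu-d/2}$ with $a_0\ne a_1$. They give equivalent measures on a bounded set $E$ if and only if $\cI_2(E)<\infty$. The critical dimension four found in \cite{Zhang,Anderes,BK} is therefore a property of the set of sites, whatever the ambient dimension.

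\subsection{Equivalence of Gaussian Measures under the Dagum Family}

All Dagum measures are equivalent on finite sets. An infinite set falls under exactly one of the three types below.

\begin{theorem}\label{thm2}
Let $\theta\ne\theta'$ be Dagum parameters with $\alpha,\delta,\alpha',\delta'\in(0,2)$, labelled so that $\delta\le\delta'$. Put $\kappa=\min(\delta^*,\delta'^*)$, and let $E\subset\R^d$ be infinite.
\begin{enumerate}
\item Let $E$ be bounded. Then $P_\theta$ and $P_{\theta'}$ are equivalent on $E$ if and only if
\[
\alpha=\alpha',\qquad \sigma^2a^{-\alpha}=\sigma'^2a'^{-\alpha},\qquad \cI_\kappa(E)<\infty .
\]
\item Let $E$ be unbounded and not uniformly discrete. Let $Y$ be any maximal $\frac12$-separated subset of $E$, and $E_{\by}=\{\bs\in E:|\bs-\by|<\frac12\}$. Then the measures are equivalent on $E$ if and only if $(\sigma^2,a,\alpha)=(\sigma'^2,a',\alpha')$ and
\begin{equation}\label{twoseries}
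\sum_{\by,\by'\in Y,\ \by\ne\by'}|\by-\by'|^{-2\delta}+\sum_{\by\in Y}\big\{(\diam E_{\by})^{2\delta}+\cI_\kappa(E_{\by})\big\}<\infty .
\end{equation}
\item Let $E$ be uniformly discrete, and assume that $\delta\ne\delta'$ or $a=a'$. Then the measures are equivalent on $E$ if and only if
\[
\sum_{\bs,\bs'\in E}\{\phi_\theta(|\bs-\bs'|)-\phi_{\theta'}(|\bs-\bs'|)\}^2<\infty .
\]
\end{enumerate}
In each case the measures are orthogonal if the condition fails.
\end{theorem}

The family studied in \cite{FPKM} has $\sigma^2=a=1$, so the assumption in part 3 holds there, and the characterization covers every set. It also covers every set for any two models with different Hurst coefficients. For bounded spectral densities, square summability conditions like that of part 3 are classical \cite{IR}. The point of part 3 is that the pole of the spectral density at the origin does not alter the condition.

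Suppose that $\theta$ is off the self-affine line and that $E$ is bounded and infinite. By part 1, $P_\theta$ is orthogonal on $E$ to all Dagum measures with another Hurst coefficient if and only if $\cI_\delta(E)=\infty$. For a planar window this means $H\ge1/2$, and for a line segment it means $H\ge3/4$. For the convergent sequence $\{1/k:k\ge1\}$, where $N(E,r)\asymp r^{-1/2}$, it means $H\ge7/8$.

\subsection{Estimation of the Hurst Coefficient in a Bounded Region}

We now fix a compact set $\Theta$ of Dagum parameters that does not meet the self-affine line. It may have points on both sides of the line. We identify $\theta$ with the smooth coordinates $(b,\alpha,\log|A|,\delta)$, where
\[
e^b=\sigma^2a^{-\alpha}\omega(\alpha),\qquad A=-\lambda a^{-\delta}\omega(\alpha+\delta)/\omega(\alpha).
\]
Thus $f_\theta(\bz)=e^b|\bz|^{-d-\alpha}(1+A|\bz|^{-\delta}+\cdots)$. The unit of length is chosen so that the observation region has diameter at most one.

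For a finite set $X$, let $m_k$ be the eigenvalues of $\Sigma_\theta^{-1}\Sigma_{\theta'}$, and put
\begin{align*}
\mathsf d_X(\theta,\theta')^2&=\sum_k(\log m_k)^2,\\
\rho_X(\theta,\theta')^2&=|\theta-\theta'|^2+\sum_j\{b'-b+(\alpha'-\alpha)\log\ell_j\}^2+\sum_j(A'\ell_j^{\delta'}-A\ell_j^{\delta})^2 .
\end{align*}
Up to a constant factor, $\mathsf d_X$ is the Fisher--Rao distance between the two laws in the space of all centred Gaussian laws. The metric $\rho_X$ depends on the sites only through their spacings. The next result says that the data separate the models as well as independent Fourier coefficients at the frequencies $1/\ell_1,\dots,1/\ell_n$ would.

\begin{theorem}\label{thm3}
Let $\Theta$ be compact and disjoint from the self-affine line. There are $c,C>0$, depending only on $d$ and $\Theta$, such that for every finite $X$ with $\diam X\le1$ and all $\theta,\theta'\in\Theta$,
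\[
c\,\rho_X(\theta,\theta')-C|\theta-\theta'|\le\mathsf d_X(\theta,\theta')\le C\rho_X(\theta,\theta').
\]
\end{theorem}

Let $X_n$ be any set of $n$ sites with $\diam X_n\le1$. The sets need not be nested. Let $\widehat\theta_n$ be a measurable maximizer over $\Theta$ of the likelihood of $\{Z(\bs):\bs\in X_n\}$. With $\ell_j$ the spacings of $X_n$, put
\[
S_n(\kappa)=\sum_{j=1}^n\ell_j^{2\kappa},\qquad V_n(\kappa)=\min_{x\in\R}\sum_{j=1}^n\ell_j^{2\kappa}(\log\ell_j-x)^2 .
\]

\begin{theorem}\label{thm4}
Let $\Theta$ be compact and disjoint from the self-affine line, and let $\diam X_n\le1$.
\begin{enumerate}
\item There are $c,C>0$, depending only on $d$ and $\Theta$, such that for all $n$, $\theta\in\Theta$ and $R>0$,
\[
P_\theta\Big\{\rho_{X_n}(\widehat\theta_n,\theta)+n^{1/2}|\widehat\alpha_n-\alpha|+S_n(\delta)^{1/2}|\widehat\delta_n-\delta|\ge R\Big\}\le Ce^{-cR}.
\]
\item Let $O\subset\Theta$ be open in $\R^4$. An estimator of $H$ that is consistent at every $\theta\in O$ exists if and only if $S_n(\delta)\to\infty$ for every $\theta\in O$. In that case $1-\widehat\delta_n/2$ is such an estimator.
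\item Let $\theta$ be interior to $\Theta$, and suppose that $(\log\ell_n)^2/V_n(\delta)\to0$. Let $\mathbf I_n$ be the Fisher information matrix at $\theta$. Then the model is locally asymptotically normal at $\theta$, and under $P_\theta$ the vector $\mathbf I_n^{1/2}(\widehat\theta_n-\theta)$ converges in law to the standard normal law on $\R^4$. The diagonal entries of $\mathbf I_n^{-1}$ for $\alpha$ and $\delta$ are of the exact orders $1/V_n(0)$ and $1/V_n(\delta)$.
\end{enumerate}
\end{theorem}

For example, let $\ell_j\asymp j^{-1/m}$, as for quasi-uniform sites on a cube or an Ahlfors regular set of dimension $m$. Part 3 applies whenever $2\delta\le m$. The standard error of the estimated Hurst coefficient is of order $n^{\delta/m-1/2}$ if $2\delta<m$, and of order $(\log n)^{-3/2}$ if $2\delta=m$. If $2\delta>m$, consistent estimation is impossible.

\section{Conclusion}\label{sec4}

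We have characterized equivalence of Gaussian measures under the Dagum family with $\alpha,\delta\in(0,2)$, on all subsets of $\R^d$. The parameter $\delta$ controls both the decay of the covariance at infinity and its second term at the origin. For this reason a small window can determine the Hurst coefficient. An estimate obtained in this way rests on the Dagum form of the covariance at short distances, and is not by itself evidence of dependence at long distances.

Some cases remain outside our results. For uniformly discrete sets we have not treated two models with the same $\delta$ and different scales. Theorems \ref{thm3} and \ref{thm4} exclude the self-affine line and unbounded regions. The mean is assumed known, and there is no measurement error.

\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. They never depend on the finite set of sites, on the coefficient vector, or on the indices. Unless otherwise stated, $X$ has $n$ points and $\diam X\le1$. For $\mu\in\R^n$ and $p>0$ put
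\[
\hm(\bz)=\sum_j\mu_je^{i\bz\cdot\bs_j},\qquad t=t(\bz)=\min(1,1/|\bz|),\qquad \|\mu\|_p^2=\int|\hm|^2t^{d+p}\dd\bz .
\]
The Euclidean norm is $|\mu|$. Let $\cV_j$ be the space of vectors supported on the first $j$ sites.

Part (b) of the next lemma is an inequality of Ingham type \cite{Ingham}. Part (c) adapts the piecewise polynomial method of Birman and Solomyak \cite{BS}; see \cite{Triebel} for related eigenvalue estimates on regular fractals.

\begin{lemma}\label{lem:scales}
Fix $0<p_0<p_1$. The following hold uniformly for $p_0\le p\le q\le p_1$.
\begin{enumerate}
\item[(a)] $\sup_{|\bz|\le R}|\hm(\bz)|^2\le C_R\|\mu\|_p^2$ for each $R>0$.
\item[(b)] If $\mu\in\cV_j$, then $\|\mu\|_p^2\ge c\ell_j^p|\mu|^2$ and $\|\mu\|_p^2\le C\ell_j^{p-q}\|\mu\|_q^2$.
\item[(c)] There are an integer $M=M(d,p_1)\ge1$ and subspaces $\cU_j\subset\R^n$, of codimension at most $M(j-1)$, on which $\|\mu\|_q^2\le C\ell_j^{q-p}\|\mu\|_p^2$.
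\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu(u)=\sum_j\mu_ju(\bs_j)$.

(a) We have $\hm(\bz)=\mu(\chi e^{i\bz\cdot\,})$, where $\chi$ is a translate of a fixed smooth cutoff and equals one on $X$. Apply Fourier inversion and the Cauchy--Schwarz inequality.

(b) Put $r=\ell_j$. Choose an even smooth $\varphi$, supported in the open unit ball, with $\varphi(0)=1$, $\widehat\varphi\ge0$, and $\widehat\varphi>0$ on $[-1,1]^d$. By separation, for every $\bz_0$,
\[
|\mu|^2=(2\pi)^{-d}\int|\hm(\bz)|^2\,r^d\,\widehat\varphi(r(\bz-\bz_0))\dd\bz .
\]
Since $r^d\widehat\varphi(r\bz)\le Cr^d(1+r|\bz|)^{-d-p}\le Cr^{-p}t^{d+p}$, the first inequality follows. This step applies to any finite $r$-separated set with $r\le1$, whatever its diameter.

The identity also bounds the integral of $|\hm|^2$ over any cube of side $1/r$ by $Cr^{-d}|\mu|^2$. Summing over cubes gives
\[
\int_{|\bz|>1/r}|\hm|^2t^{d+p}\dd\bz\le Cr^p|\mu|^2\le Cr^{p-q}\|\mu\|_q^2 .
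\]
On $|\bz|\le1/r$ we use $t^p\le r^{p-q}t^q$.

(c) Take $\cU_1=\R^n$. For $j\ge2$ put $r=\ell_j$, and fix an integer $m$ with $2m\ge d+p_1$. Take a smooth compactly supported partition of unity $\chi_k=\chi(\cdot/r-k)$, $k\in\mathbb Z^d$. At most $C(j-1)$ of the supports meet $X$, and we keep only those. Let $\cU_j$ consist of the $\mu$ with $\mu(\chi_k\Pi)=0$ for all $k$ and all polynomials $\Pi$ of degree less than $m$.

Let $u$ be a Schwartz function. On a ball of radius $Cr$ containing the support of $\chi_k$, the Poincar\'e inequality gives such a polynomial $\Pi_k$ with $r^l\|\nabla^l(u-\Pi_k)\|_{L^2}\le Cr^m\|\nabla^mu\|_{L^2}$ for $l\le m$. These balls have bounded overlap. Hence $v=\sum_k\chi_k(u-\Pi_k)$ satisfies
\[
\int|\widehat v|^2(1+r|\bz|)^{2m}\dd\bz\le Cr^{2m}\int|\widehat u|^2t^{-2m}\dd\bz .
\]
For $\mu\in\cU_j$ we have $\mu(u)=\mu(v)$. Since $r/(1+r|\bz|)\le\min(t,r)$, duality yields
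\[
\int|\hm|^2(t/r)^{2m}\dd\bz\le C\int|\hm|^2\min(t/r,1)^{2m}\dd\bz\le C\int|\hm|^2(t/r)^{d+p}\dd\bz .
\]
It remains to use $x^{d+q}\le x^{d+p}+x^{2m}$ with $x=t/r$.
\end{proof}

Let $f$ have order $\alpha$, and let $Q(\mu)=\int|\hm|^2f\dd\bz$ be the variance of $\sum_j\mu_jZ(\bs_j)$. For $\mu\ne0$, let $\nu$ be the law of $t(\bz)$ under the probability density $|\hm|^2f/Q(\mu)$. Lemma \ref{lem:scales}(a) gives $\int|\hm|^2ft^p\dd\bz\asymp\|\mu\|_{\alpha+p}^2$. So, for $p\le q$ in a fixed compact subset of $(-\alpha,\infty)$,
\begin{align}
\sup_{|\bz|\le R}|\hm(\bz)|^2&\le C_R\,Q(\mu)\int t^p\dd\nu &&(\mu\in\R^n),\label{low}\\
\int t^p\dd\nu&\le C\ell_j^{p-q}\int t^q\dd\nu&&(\mu\in\cV_j),\label{momV}\\
\int t^q\dd\nu&\le C\ell_j^{q-p}\int t^p\dd\nu&&(\mu\in\cU_j).\label{momU}
\end{align}
By (\ref{momV}) with $p<0=q$ and Markov's inequality,
\begin{equation}\label{half}
\nu\{t\ge c\ell_j\}\ge\tfrac12\qquad(\mu\in\cV_j).
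\end{equation}
We put $i(j)=\lceil j/(2M)\rceil$ and $\cW_j=\cV_j\cap\cU_{i(j)}$, so that $\dim\cW_j\ge\lceil j/2\rceil$.

We use the min--max principle in the following form. For two variance forms $Q_0,Q_1$, let $\mathcal R$ be either $Q_1/Q_0-1$ or $\log(Q_1/Q_0)$. Let $e_1\ge e_2\ge\cdots$ be, correspondingly, the numbers $|m_k-1|$ or $|\log m_k|$, followed by zeros. If $|\mathcal R|\le x$ on a subspace of codimension at most $k$, then $e_{2k+1}\le x$. If $\mathcal R\ge x$ throughout a subspace of dimension $k$, or $\mathcal R\le-x$ throughout it, then $e_k\ge x$.

\begin{proof}[Proof of Theorem \ref{thm1}]
For $j\ge2$ let $r_j(E)=\sup\{r:N(E,r)\ge j\}$. The function $\psi$ is continuous, and (\ref{test}) says that the series with terms $\psi(r_j(E))^2$, for large $j$, converges. Since $\psi(r/2)\asymp\psi(r)$, we may rescale and assume $\diam E\le1$. For finite $X\subset E$, the separation and covering properties give $r_j(X)/2\le\ell_j\le r_j(X)$. Therefore
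\begin{equation}\label{packing}
\sup_{X\subset E}\sum_{j\ge2}\psi(\ell_j)^2\asymp\int_0^1\{N(E,r)-1\}\dd\{\psi(r)^2\}.
\end{equation}

Take $\mathcal R=Q_1/Q_0-1$, and define $\nu$ from $f_0$. Since $Q_0\asymp Q_1$, we have $J(X)\asymp\sum e_k^2$ and $e_1\le C$. We use the hypothesis outside a large frequency ball and (\ref{low}) inside it. As $t^q\le C\psi(t)$, we obtain
\[
|\mathcal R(\mu)|\le C\int\psi\dd\nu,\qquad \pm\mathcal R(\mu)\ge c\int\psi\dd\nu-C\int t^{q+1}\dd\nu,
\]
where $\pm$ is the eventual sign of $f_1-f_0$.

We have $\psi(t)\le\psi(\ell_j)\{1+(t/\ell_j)^q\}$. By (\ref{momU}), $|\mathcal R|\le C\psi(\ell_j)$ on $\cU_j$, so $e_{2M(j-1)+1}\le C\psi(\ell_j)$.

On $\cW_j$, (\ref{momU}) gives $\int t^{q+1}\dd\nu\le C\ell_{i(j)}\int\psi\dd\nu$, and (\ref{half}) gives $\int\psi\dd\nu\ge c\psi(\ell_j)$. By (\ref{doubling}), $\ell_{i(j)}\le3\,i(j)^{-1/d}$. So there is $j_0$, independent of $X$, such that $e_{\lceil j/2\rceil}\ge c\psi(\ell_j)$ for $j\ge j_0$. Summing squares gives
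\begin{equation}\label{twosided}
c\sum_{j\ge j_0}\psi(\ell_j)^2\le J(X)\le Ce_1^2+C\sum_{j\ge2}\psi(\ell_j)^2 .
\end{equation}
The theorem follows from (\ref{packing}) and the Feldman--H\'ajek theorem.
\end{proof}

\begin{lemma}\label{lem:dagum}
The Dagum covariance has a spectral density $f_\theta$ of order $\alpha$, and
\[
f_\theta(\bz)=\sigma^2a^{-\alpha}|\bz|^{-d-\alpha}\,\mathcal F\big(\alpha,\delta,(a|\bz|)^{-\delta}\big),
\]
where $\mathcal F$ is positive and smooth on $(0,2)^2\times[0,\infty)$, with the expansion in {\rm(\ref{expansion})}. The map $\theta\mapsto f_\theta\in L^1$ is twice continuously differentiable, and
\begin{equation}\label{divergence}
\int(f_\theta+f_{\theta'})\,|\log(f_{\theta'}/f_\theta)|\dd\bz\le C|\theta-\theta'| .
\end{equation}
All bounds are uniform on compact parameter sets.
\end{lemma}

\begin{proof}
As a function of $r^2$, $\phi_\theta$ is bounded and holomorphic in the plane cut along the negative axis, and is $O(|r|^{-\delta})$ at infinity. Cauchy's formula on a keyhole contour gives
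\[
\phi_\theta(r)=\int_0^\infty\frac{x^2}{x^2+r^2}\,w_\theta(x)\frac{\mathrm dx}x,\qquad
w_\theta(x)=\frac{2\sigma^2}\pi\,\mathrm{Im}\big(1+(a/x)^\delta e^{-i\pi\delta/2}\big)^{-\lambda}.
\]
The complex power has argument in $(0,\pi\alpha/2)$, so $w_\theta>0$. The covariance $(1+r^2)^{-1}$ has the positive decreasing spectral density $k(z)=(2\pi)^{-d/2}z^{1-d/2}K_{d/2-1}(z)$. Hence
\begin{equation}\label{mixture}
f_\theta(\bz)=\int_0^\infty x^dk(x|\bz|)\,w_\theta(x)\frac{\mathrm dx}x ,
\end{equation}
which is the representation in \cite[Theorem 2]{FPKM}. In particular $f_\theta$ is positive and radially decreasing. Substituting $u=x|\bz|$ gives the stated form, with
\[
\mathcal F(\alpha,\delta,\zeta)=\frac2\pi\int_0^\infty u^{d+\alpha-1}k(u)\,\mathrm{Im}\big\{e^{i\pi\alpha/2}(1+\zeta u^\delta e^{i\pi\delta/2})^{-\lambda}\big\}\dd u .
\]
The base of the power stays away from zero, $u^{d-1}k(u)$ is integrable, and $k$ decays exponentially. We may therefore differentiate under the integral any number of times, including at $\zeta=0$. The expansion follows from $\frac2\pi\sin(\frac{\pi p}2)\int_0^\infty u^{d+p-1}k(u)\dd u=\omega(p)$.

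With $y=a^\delta/(a^\delta+x^\delta)$ we have
$w_\theta=\frac{2\sigma^2}{\pi}(1-y)^\lambda\,\mathrm{Im}(1-y+ye^{-i\pi\delta/2})^{-\lambda}$.
The last factor is $y$ times a positive smooth function of $(\alpha,\delta,y)\in(0,2)^2\times[0,1]$. Thus $w_\theta(x)\asymp\min(x^\alpha,x^{-\delta})$, and the $\theta$-derivatives of $\log w_\theta$ of order $l$ are $O((1+|\log x|)^l)$. This proves the differentiability. It also proves (\ref{divergence}) with $w$ and $\mathrm dx/x$ in place of $f$ and $\mathrm d\bz$. The function $(u,v)\mapsto(u+v)|\log(u/v)|$ is convex and homogeneous of degree one, so Jensen's inequality in (\ref{mixture}) transfers the bound to $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Write $\phi,\phi'$ for the two covariances, $Q,Q'$ for their variance forms, $B=\phi-\phi'$, $\gamma=\sigma^2-\phi$ and $\gamma'=\sigma'^2-\phi'$.

\emph{Necessary conditions.} Suppose that the measures are equivalent on $E$. Hilbert--Schmidt operators are compact, so the following holds.
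\begin{quote}
$(*)$ Let $\mu_k$ be finitely supported in $E$, with $Q(\mu_k)=1$. If the $P_\theta$-covariance of $\mu_k(Z)$ with each $Z(\bs)$, $\bs\in E$, tends to zero, then $Q'(\mu_k)\to1$.
\end{quote}
If $E$ is unbounded, we apply $(*)$ to single sites tending to infinity and get $\sigma^2=\sigma'^2$. If $E$ is not uniformly discrete, we apply it to normalized increments over distances $r_k\to0$. This is allowed because $\phi$ is H\"older continuous of order $\min(\alpha,1)>\alpha/2$, while $\gamma(r)\sim\sigma^2a^{-\alpha}r^\alpha$. We get $\gamma'(r_k)/\gamma(r_k)\to1$, and hence
\begin{equation}\label{leading}
\alpha=\alpha',\qquad\sigma^2a^{-\alpha}=\sigma'^2a'^{-\alpha}.
\end{equation}

\emph{Part 1.} A bounded infinite set is not uniformly discrete, so we may assume (\ref{leading}). On $(0,4)$ the function $\omega$ vanishes only at $2$. By (\ref{expansion}), each density equals a common multiple of $|\bz|^{-d-\alpha}$ times $1+(A^*+o(1))|\bz|^{-\delta^*}$, with its own $\delta^*$ and $A^*\ne0$.

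We claim that the two coefficients $A^*$ differ when $\delta^*=\delta'^*$. If $\delta=\delta'$, then $a\ne a'$, and $A^*$ is proportional to $a^{-\delta^*}$. Otherwise $\theta$ is on the self-affine line and $\delta'=2\delta$. The two coefficients are then a positive and a negative multiple of $\omega(\alpha+2\delta)$. So in all cases $f_{\theta'}/f_\theta-1$ is asymptotic to a nonzero multiple of $|\bz|^{-\kappa}$. Theorem \ref{thm1} applies with $\psi(r)=r^\kappa$.

\emph{Part 3.} The first inequality of Lemma \ref{lem:scales}(b), which needs no bound on the diameter, gives $Q(\mu),Q'(\mu)\ge c|\mu|^2$ on $E$. Sufficiency follows from (\ref{J}).

Conversely, assume equivalence. Then $\sigma^2=\sigma'^2$. Since $\phi(r)\sim\sigma^2\lambda a^\delta r^{-\delta}$ at infinity, the assumption in part 3 shows that $\phi'/\phi$ has a limit different from one. Exchanging the models if necessary, we may assume that the limit is less than some $L<1$. We claim that $Q(\mu)\le C|\mu|^2$.

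If not, there are $\mu_k$ with $Q(\mu_k)=1$ and $|\mu_k|\to0$. Since $\phi>0$, we can take them nonnegative. Outside a bounded range of distances $\phi'\le L\phi$, so uniform discreteness gives $Q'(\mu_k)\le L+C|\mu_k|^2$. For $|\bs|,|\bs'|\ge R\ge1$ we have $\phi(|\bs-\bs'|)\ge cR^\delta|\bs|^{-\delta}|\bs'|^{-\delta}$. Hence
\[
\sum_{|\bs|\ge R}\mu_k(\bs)|\bs|^{-\delta}\le CR^{-\delta/2}.
\]
There are finitely many sites with $|\bs|<R$, and their coefficients tend to zero. Letting $k\to\infty$ and then $R\to\infty$, we see that $(*)$ applies. This contradicts $L<1$ and proves the claim. Since $0<\phi'\le C\phi$, also $Q'(\mu)\le C|\mu|^2$. Now (\ref{J}) gives $J(E)\asymp\sum B(|\bs-\bs'|)^2$.

\emph{Part 2.} By the necessary conditions we may assume $(\sigma^2,a,\alpha)=(\sigma'^2,a',\alpha')$, so that $\delta<\delta'$. The quantity $(1+(a/r)^\delta)^{1/\delta}$ is strictly decreasing in $\delta$. Hence $B=\gamma'-\gamma>0$ on $(0,\infty)$. It follows that $B(r)\asymp r^{\alpha+\delta}$ on $(0,1]$ and $B(r)\asymp r^{-\delta}$ on $[\frac12,\infty)$. Part 3, applied to $Y$, shows that convergence of the first series in (\ref{twoseries}) is necessary. We assume this convergence from now on.

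We first show that distant clusters may be treated as independent. Choose a finite set $Y_0\subset Y$ so large that each point of $Y\setminus Y_0$ is at distance at least $4$ from the rest of $Y$. Let $Y_1,Y_2,\dots$ be the remaining singletons, and $E_i=\bigcup_{\by\in Y_i}E_{\by}$. These sets partition $E$. Take smooth cutoffs $\chi_i$, equal to one on $E_i$ and supported within distance one of $Y_i$, with derivative bounds depending only on $d$.

Let $\mathcal H^m$ be the Sobolev space of integer order $m\ge d/2+1$. As $f_\theta\ge ct^{d+\alpha}$, we have $\|\mu\|_{\mathcal H^{-m}}^2\le CQ(\mu)$ for every finitely supported $\mu$. Consider the cross-covariance matrix between finite $Q$-orthonormal systems supported in $E_i$ and $E_j$, where $i\ne j$. Its squared Hilbert--Schmidt norm is therefore at most
\[
C\big\|\chi_i(\bs)\phi(|\bs-\bs'|)\chi_j(\bs')\big\|^2_{\mathcal H^m\otimes\mathcal H^m}\le C\sum_{\by\in Y_i,\,\by'\in Y_j}|\by-\by'|^{-2\delta}.
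\]
Here we used that every derivative of $\phi$ is $O(r^{-\delta})$ on $[1,\infty)$. The constant does not depend on $Y_0$. We enlarge $Y_0$ until the sum over $i\ne j$ is at most $1/4$. By (\ref{J}), $P_\theta$ is then equivalent on $E$ to the product of its restrictions to the $E_i$. We can arrange the same for $P_{\theta'}$, since $\delta'>\delta$. As $J$ is additive for products, the two measures are equivalent on $E$ if and only if $\sum_{i\ge0}J(E_i)<\infty$.

By part 1 and subadditivity of packing numbers, $J(E_0)<\infty$ if and only if $\cI_\kappa(E_{\by})<\infty$ for all $\by\in Y_0$. It remains to prove that
\begin{equation}\label{cluster}
J(F)\asymp(\diam F)^{2\delta}+\cI_\kappa(F)\qquad\text{uniformly over nonempty $F$ with }\diam F\le1 .
\end{equation}
Put $\varrho=\diam F$, which we may assume positive. An increment over a distance $r\le1$ has variance ratio $\gamma'/\gamma\ge1+cr^\delta$. Thus $J(F)\ge c\varrho^{2\delta}$. Since $\kappa\ge\delta$, the terms with $2\le j<j_0$ omitted on the left of (\ref{twosided}) add up to at most $j_0\varrho^{2\delta}$. With (\ref{packing}), this gives the lower bound in (\ref{cluster}).

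For the upper bound it suffices, by (\ref{twosided}), to show that $e_1\le C\varrho^\delta$ for finite subsets of $F$. On $(0,2]$ the derivative of $B$ of order $l$ is $O(r^{\alpha+\delta-l})$. On $|\bs|\le\varrho$, write $B(|\bs|)$ as a sum of smooth pieces supported where $|\bs|\asymp r$, for $r=\varrho,\varrho/2,\dots$. The Fourier transform of such a piece is bounded in modulus by
\[
Cr^{d+\alpha+\delta}(1+r|\bz|)^{-d-2}\le Cr^\delta t^{d+\alpha}\le Cr^\delta f_\theta(\bz).
\]
Summation gives $|Q'(\mu)-Q(\mu)|\le C\varrho^\delta Q(\mu)$ for $\mu$ supported in $F$, as required.
\end{proof}

From now on, constants depend only on $d$ and $\Theta$, and we drop the subscript from $\rho_X$ and $\mathsf d_X$.

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\theta\ne\theta'$ and, by symmetry, $\alpha'\ge\alpha$. Take $\mathcal R=\log(Q'/Q)$, so that $\mathsf d^2=\sum e_k^2$. Let $\nu,\nu'$ be defined from $f_\theta,f_{\theta'}$, and put $\epsilon=\frac13\min_\Theta\min(\alpha,2-\alpha,\delta)$. The difficulty is that $\log(f_{\theta'}/f_\theta)$ can change sign at arbitrarily high frequencies.

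\emph{Step 1: comparison functions.} Put $\Delta_\alpha=\alpha'-\alpha$, $\Delta_\delta=|\delta'-\delta|$ and $\delta_0=\min(\delta,\delta')$. For $0<t\le1$ let
\begin{gather*}
L(t)=b'-b+\Delta_\alpha\log t,\qquad u(t)=A't^{\delta'}-At^\delta,\\
G_1=|L|+\Delta_\alpha,\qquad G_2=|u|+\Delta_\delta t^{\delta_0},\qquad G=\Delta_\alpha+G_2,\qquad \Omega=G_1+G_2 .
\end{gather*}
Note that $\Omega(1)\asymp|\theta-\theta'|$. We can write $u=t^{\delta_0}v$ with $v=A_1t^{\Delta_\delta}-A_2$ and $|A_1|,|A_2|\asymp1$. Then $|t\,\mathrm dv/\mathrm dt|\le C\Delta_\delta$. So, for $s\le t$ and $\tau=\log(t/s)$, and unless the function concerned vanishes identically,
\begin{equation}\label{growth0}
\frac1{1+\tau}\le\frac{G_1(t)}{G_1(s)}\le1+\tau,\qquad
\frac{c\,e^{\delta_0\tau}}{1+\tau}\le\frac{G_2(t)}{G_2(s)}\le Ce^{\delta_0\tau}(1+\tau).
\end{equation}
Consequently, for $s\le t$,
\begin{equation}\label{growth}
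cG(s)\le G(t)\le C(t/s)^2G(s),\qquad c(s/t)^\epsilon\Omega(s)\le\Omega(t)\le C(t/s)^2\Omega(s).
\end{equation}

We claim that
\begin{equation}\label{sign}
|L+u|\ge c\,\Omega\quad\text{outside at most three intervals of the form }[s,Cs].
\end{equation}
First, $|L|\ge G_1/2$ outside an interval of logarithmic length at most two. Second, $v$ is monotone, and where $|v|<|A_2|\Delta_\delta/4$ we have $|t\,\mathrm dv/\mathrm dt|\ge|A_2|\Delta_\delta/2$. So $|u|\ge cG_2$ outside an interval of logarithmic length at most one. Third, for any fixed $K$, (\ref{growth0}) shows that the set where $1/K\le G_2/G_1\le K$ has bounded logarithmic diameter. For $K$ large, one of $L$ and $u$ dominates outside these three intervals, and (\ref{sign}) follows.

\emph{Step 2: reduction to $L+u$.} Let $g=\log(f_{\theta'}/f_\theta)$. Off the self-affine line, Lemma \ref{lem:dagum} gives, for $|\bz|\ge1$,
\begin{equation}\label{logf}
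\log f_\theta=b+(d+\alpha)\log t+At^\delta+(At^\delta)^2\,\Psi(\alpha,\delta,At^\delta),
\end{equation}
with $\Psi$ smooth. Its arguments range over a compact set, on which it is Lipschitz. Hence $|g-L-u|\le Ct^{\delta_0}G$ for $|\bz|\ge1$.

For $|\bz|<1$ we have $t=1$. Apply (\ref{divergence}) to $f_\theta$ and $e^{b-b'}f_{\theta'}$, whose parameters are at distance at most $CG(1)$. It gives
$\int_{|\bz|<1}(f_\theta+f_{\theta'})|g-L(1)-u(1)|\dd\bz\le CG(1)$.
By Jensen's inequality, $\mathcal R(\mu)$ lies between the means of $g$ under $|\hm|^2f_\theta/Q$ and under $|\hm|^2f_{\theta'}/Q'$. We use (\ref{low}) with $p=3$, and $G(1)t^3\le CtG(t)$, to get
\begin{equation}\label{jensen}
\int(L+u-Ct^\epsilon G)\dd\nu\le\mathcal R(\mu)\le\int(L+u+Ct^\epsilon G)\dd\nu' .
\end{equation}

\emph{Step 3: the sum of $G(\ell_j)^2$.} Let $\mu\in\cW_j$ and $i=i(j)$. For a large constant $T$, put $t_-=\ell_j/T$ and $t_+=T\ell_i$. We take $j\ge j_0(T)$, so that $t_+$ is small by (\ref{doubling}). By (\ref{momU}) with exponents $2,3$, by (\ref{momV}) with exponents $-2\epsilon,-\epsilon$, and by Markov's inequality,
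\[
\int_{t>t_+}t^2\dd\nu\le\frac CT\int_{t\le t_+}t^2\dd\nu,\qquad
\int_{t<t_-}t^{-\epsilon}\dd\nu\le\frac C{T^\epsilon}\int_{t\ge t_-}t^{-\epsilon}\dd\nu .
\]
Multiply these by $\Omega(t_+)/t_+^2$ and by $t_-^\epsilon\Omega(t_-)$, respectively, and use (\ref{growth}). We obtain
\[
\int_{t\notin[t_-,t_+]}\Omega\dd\nu\le CT^{-\epsilon}\int\Omega\dd\nu,\qquad
\int t^\epsilon G\dd\nu\le(t_+^\epsilon+CT^{-\epsilon})\int\Omega\dd\nu .
\]
The same holds for $\nu'$. Fix $T$, and then $j_0$, so that these factors are small compared with the constants in (\ref{sign}) and (\ref{jensen}).

Call $j$ \emph{good} if $j\ge j_0$ and $[t_-,t_+]$ misses the three intervals in (\ref{sign}). Then $L+u$ has constant sign on $[t_-,t_+]$. If the sign is positive, the left side of (\ref{jensen}), with (\ref{half}) and (\ref{growth}), gives $\mathcal R\ge c\int\Omega\dd\nu\ge cG(\ell_j)$ on $\cW_j$. If it is negative, the right side gives $\mathcal R\le-cG(\ell_j)$. So, for good $j$,
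\begin{equation}\label{good}
G(\ell_j)\le Ce_{\lceil j/2\rceil},\qquad G(\ell_j)\le C\{|L(\ell_j)|+|u(\ell_j)|\},
\end{equation}
where the second bound is (\ref{sign}).

Suppose that the intervals $[t_-,t_+]$ of two indices $j_1<j_2$ meet the same exceptional interval. Then $\ell_{j_1}\le C\ell_{i(j_2)}$, and (\ref{doubling}) forces $j_2\le Cj_1$. Hence the indices that are not good meet at most $K_0$ of the blocks $[2^l,2^{l+1})$, where $K_0$ is a constant. The blocks with $l<K_0$ contribute at most $CG(1)^2$ to $\sum_jG(\ell_j)^2$. For any other block with an index that is not good, one of its $K_0$ predecessors is complete and contains only good indices. By (\ref{growth}), the contribution of the block is at most a constant times that of this predecessor. Thus (\ref{good}) yields
\begin{equation}\label{Gsum}
\sum_jG(\ell_j)^2\le C\min\{\mathsf d^2+|\theta-\theta'|^2,\ \rho^2\}.
\end{equation}
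Since $\Omega=|L|+G$, it follows that $\sum_j\Omega(\ell_j)^2\le C\rho^2$.

\emph{Step 4: the lower bound.} It remains to bound $\sum_jL(\ell_j)^2$. By (\ref{growth}) and (\ref{momU}), the integrals of $G$ against $\nu$ and $\nu'$ are at most $CG(\ell_i)$ on $\cU_i$. On $\cV_j$, (\ref{momV}) gives $\int L\dd\nu\ge L(\ell_j)-C\Delta_\alpha$. Applying (\ref{jensen}) on $\cW_j$, we get
\begin{equation}\label{Lplus}
L(\ell_j)\le e_{\lceil j/2\rceil}+CG(\ell_{i(j)}).
\end{equation}

For the opposite bound, let $j\ge2$ and $k=n+1-j$. For $j\le l\le n$, let $\mu^{l}$ have coefficient $1$ at $\bs_l$, coefficient $-1$ at a nearest earlier site, and zeros elsewhere. Its Fourier transform is bounded by $\min(2,\ell_l|\bz|)$. So the quadratic form
\[
\widetilde Q(\mu)=\|\mu\|_{\alpha'}^2+\ell_j^{-\epsilon}\|\mu\|_{\alpha'+\epsilon}^2
\]
satisfies $\widetilde Q(\mu^l)\le C\ell_l^{\alpha'}$. By Hadamard's inequality, its Gram determinant on these $k$ vectors is at most $\prod_lC\ell_l^{\alpha'}$.

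Subtracting earlier vectors from $\mu^l$ leaves an element of $\cV_l$ with coefficient one at $\bs_l$. By Lemma \ref{lem:scales}(b), the Gram determinant for $\|\cdot\|_{\alpha'}^2$ is therefore at least $\prod_lc\ell_l^{\alpha'}$. The $k$ eigenvalues of $\widetilde Q$ relative to $\|\cdot\|^2_{\alpha'}$ are at least one, and their product is at most $C^k$. So at least half of them are at most $C^2$.

This gives a subspace of dimension at least $k/2$ on which $\int(t/\ell_j)^\epsilon\dd\nu'\le C$, and hence $\int L\dd\nu'\le L(\ell_j)+C\Delta_\alpha$. Its intersection with $\cU_{\lceil k/(4M)\rceil}$ has dimension at least $\lceil k/4\rceil$. By (\ref{jensen}),
\begin{equation}\label{Lminus}
-L(\ell_j)\le e_{\lceil k/4\rceil}+CG(\ell_{\lceil k/(4M)\rceil}).
\end{equation}
Also $|L(\ell_1)|\le|\theta-\theta'|$. Each index occurs a bounded number of times on the right of (\ref{Lplus}) and (\ref{Lminus}). With (\ref{Gsum}) and $|u|\le G$, this gives $\rho^2\le C(\mathsf d^2+|\theta-\theta'|^2)$.

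\emph{Step 5: the upper bound.} Let $i+j=n+1$. Since $L$ is affine in $\log t$,
\[
|L(t)|\le|L(\ell_i)|+|L(\ell_j)|+\Delta_\alpha\{\log_+(t/\ell_i)+\log_+(\ell_j/t)\}.
\]
Also $G(t)\le CG(\ell_i)\{1+(t/\ell_i)^2\}$. By (\ref{momV}) and (\ref{momU}),
\begin{equation}\label{upper}
\int\Omega^2\dd(\nu+\nu')\le C\{\Omega(\ell_i)^2+\Omega(\ell_{n+1-i})^2\}\qquad\text{on }\cU_i\cap\cV_{n+1-i}.
\end{equation}
This subspace has codimension at most $(M+1)(i-1)$. By (\ref{jensen}), $|\mathcal R|\le C\int\Omega\dd(\nu+\nu')$. The min--max principle gives $\mathsf d^2\le C\sum_j\Omega(\ell_j)^2\le C\rho^2$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $0<x\le1\le R$, every $\rho$-ball of radius $R$ in $\Theta$ is covered by at most $(CR/x)^C$ sets of $\rho$-diameter at most $x$.
\end{lemma}

\begin{proof}
The first two terms of $\rho^2$ are squared Euclidean distances in spaces of dimension at most four, where a volume argument applies. It remains to cover the vectors $\boldsymbol v=(A\ell_j^\delta)_j$ that come from the closed ball. We may fix the sign of $A$. Their norms lie in $[v_0,v_0+2R]$, where $v_0$ is the least norm. Let $\delta_-\le\delta_+$ be the extreme values of $\delta$. With $\Lambda(\delta)=\log\sum_j\ell_j^{2\delta}$ we have
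\begin{gather*}
|\boldsymbol v-\boldsymbol v'|^2=(|\boldsymbol v|-|\boldsymbol v'|)^2+2|\boldsymbol v||\boldsymbol v'|\big(1-e^{-\mathcal G(\delta,\delta')}\big),\\
\mathcal G(\delta,\delta')=\frac{\Lambda(\delta)+\Lambda(\delta')}2-\Lambda\Big(\frac{\delta+\delta'}2\Big)=\frac12\int_\delta^{\delta'}\min(s-\delta,\delta'-s)\Lambda''(s)\dd s\quad(\delta\le\delta').
\end{gather*}
As $\Lambda$ is convex, $\mathcal G$ increases with the interval and is superadditive over adjacent intervals.

If $v_0\ge2R$, the first identity gives $\mathcal G(\delta_-,\delta_+)\le4R^2/v_0^2$. If $v_0<2R$, the first coordinate of each $\boldsymbol v/|\boldsymbol v|$ has modulus at least $c/R$. Since $e^{-\mathcal G}$ is the inner product of two such unit vectors, it is at least $c/R^2$. In both cases $(v_0+2R)^2\mathcal G(\delta_-,\delta_+)\le CR^3$. By superadditivity, $[\delta_-,\delta_+]$ splits into at most $CR^3/x^2$ intervals on which $(v_0+2R)^2\mathcal G\le x^2$. We also split the range of the norms into intervals of length $x$. The resulting sets of vectors have diameter at most $2x$, which suffices.
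\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
We follow the likelihood ratio method of \cite{IH}. Let $p_\theta$ be the density of the data. The Hellinger affinity equals $\prod_k\cosh(\frac12\log m_k)^{-1/2}$, so
\begin{equation}\label{affinity}
e^{-\mathsf d^2/16}\le\int\sqrt{p_\theta p_{\theta'}}\le e^{-c\min(\mathsf d^2,\mathsf d)}\le Ce^{-c\rho(\theta,\theta')},
\end{equation}
where the last step uses Theorem \ref{thm3}.

\emph{Part 1.} Fix $\theta_1\in\Theta$. Let $\xi$ be $\Sigma_{\theta_1}^{-1/2}$ times the data, and put $B_{\theta'}=\Sigma_{\theta_1}^{1/2}\Sigma_{\theta'}^{-1}\Sigma_{\theta_1}^{1/2}-\Id$. Then
\begin{equation}\label{LR}
\log\frac{p_{\theta'}}{p_{\theta_1}}=\Xi_{\theta'}-\tfrac12\{\tr B_{\theta'}-\log\det(\Id+B_{\theta'})\}\le\Xi_{\theta'},\qquad
\Xi_{\theta'}=-\tfrac12(\xi^\top B_{\theta'}\xi-\tr B_{\theta'}).
\end{equation}
Put $\|U\|_{\exp}=\inf\{x>0:\mathbb E_{\theta_1}e^{|U|/x}\le2\}$. For a centred Gaussian quadratic form, this norm is at most a constant times the Hilbert--Schmidt norm of the matrix. On a $\rho$-ball of fixed radius about $\theta_1$, Theorem \ref{thm3} therefore gives
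\begin{equation}\label{increments}
\|\Xi_{\theta'}-\Xi_{\theta''}\|_{\exp}\le C\|B_{\theta'}-B_{\theta''}\|_{\HS}\le C\mathsf d(\theta',\theta'')\le C\rho(\theta',\theta'').
\end{equation}
Under such a bound, the chaining inequality \cite[Corollary 2.2.5]{VW} bounds the $\|\cdot\|_{\exp}$ norm of the oscillation over a set of diameter $x_0$ by $C\int_0^{x_0}\log(1+\mathcal N(x))\dd x$. Here $\mathcal N$ is the packing number of the set for $\rho$. By Lemma \ref{lem:cover}, we can fix $x_0\le1$ so that this bound is at most $2/3$.

Let $\mathcal C\subset\Theta$ contain $\theta_1$ and have diameter at most $x_0$, and put $W=\sup_{\mathcal C}\Xi$. Then $\mathbb E_{\theta_1}e^{3W/2}\le2$. The Markov and Cauchy--Schwarz inequalities, with (\ref{affinity}), give
\[
P_\theta\Big\{\sup_{\mathcal C}p_{\theta'}\ge p_\theta\Big\}\le\int p_\theta^{1/4}(p_{\theta_1}e^W)^{3/4}\le\Big(2\int\sqrt{p_\theta p_{\theta_1}}\Big)^{1/2}\le Ce^{-c\rho(\theta,\theta_1)} .
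\]
For $k\ge1$, the shell $k\le\rho(\theta,\cdot)\le k+1$ is a union of at most $(Ck)^C$ such sets. Summing over $k$ gives $P_\theta\{\rho(\widehat\theta_n,\theta)\ge R\}\le Ce^{-cR}$. Since $G(t)\ge\Delta_\alpha+\Delta_\delta t^\delta$, (\ref{Gsum}) shows that the other two terms in the statement are at most $C\rho(\widehat\theta_n,\theta)$.

\emph{Part 2.} Sufficiency follows from part 1. Suppose that $S_n(\delta)$ is bounded along a subsequence for some $\theta\in O$. Obtain $\theta'\in O$ by slightly increasing $\delta$, keeping $b$, $\alpha$ and $A$ fixed. Then $\rho(\theta,\theta')^2\le CS_n(\delta)$. By Theorem \ref{thm3} and (\ref{affinity}), the affinity stays away from zero along the subsequence. So no estimator is consistent at both points.

\emph{Part 3.} Put $\eta_n=|\log\ell_n|/V_n(\delta)^{1/2}$, which tends to zero. For $h\in\R^4$ put
\[
L(t)=h_1+h_2\log t,\qquad s(t)=h_3+h_4\log t,\qquad |h|_n^2=\sum_jL(\ell_j)^2+\sum_j\ell_j^{2\delta}s(\ell_j)^2 .
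\]
The second sum equals $S_n(\delta)\bar s^2+V_n(\delta)h_4^2$, where $\bar s$ is the weighted mean of the $s(\ell_j)$. Moreover $V_n(\delta)\le S_n(\delta)(\log\ell_n)^2$, so $S_n(\delta)\ge\eta_n^{-2}$. Hence $|h_4|+\max_j|s(\ell_j)|$ is at most $C\eta_n$ times the square root of the second sum. The same argument applies to $L$, since $V_n(0)\ge V_n(\delta)$. With $\tau(t)=1+\log_+(\ell_n/t)$ we obtain, for large $n$,
\begin{equation}\label{small}
|h|\le C\eta_n|h|_n,\qquad |L(t)|+|s(t)|\le C\eta_n|h|_n\,\tau(t)\quad(0<t\le1).
\end{equation}

Apply Theorem \ref{thm3} to $\theta$ and $\theta+xh$, divide by $x$, and let $x\downarrow0$. Since $\mathsf d^2/x^2\to2h^\top\mathbf I_nh$, we get $h^\top\mathbf I_nh\asymp|h|_n^2$ for large $n$. Minimizing subject to $h_2=1$, or to $h_4=1$, gives the stated orders of the entries of $\mathbf I_n^{-1}$.

Next let $\theta'=\theta+h$ satisfy $\rho(\theta,\theta')\le R$. For large $n$, $A'$ has the sign of $A$, because $S_n(\delta)\to\infty$. Thus $u=At^\delta(e^s-1)$. Put $s_*=\max_j|s(\ell_j)|$. Since $|e^x-1|\ge|x|/(1+|x|)$, we have $\sum_j\ell_j^{2\delta}s(\ell_j)^2\le CR^2(1+s_*)^2$. So $s_*\le CR\eta_n(1+s_*)$, and hence $|h|_n\le CR$ for large $n$. By part 1, the sequence $\mathbf I_n^{1/2}(\widehat\theta_n-\theta)$ is tight.

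From now on $|h|_n\le R$, and constants may depend on $R$. By (\ref{small}), $\theta+h\in\Theta$ for large $n$, and $\rho(\theta+h,\theta+h')\le C|h-h'|_n$ for any two such vectors. Put $T_h=\Sigma_\theta^{-1/2}\Sigma_{\theta+h}\Sigma_\theta^{-1/2}-\Id$. We use the notation of the proof of Theorem \ref{thm3} with $\theta'=\theta+h$ and $\Delta_\alpha=|h_2|$. Let $\dot T_h$ and $\dot g$ be the parts of $T_h$ and $g$ that are linear in $h$. We claim that, uniformly in $h$,
\begin{equation}\label{linear}
\|T_h\|_{\rm op}\to0,\qquad\|T_h-\dot T_h\|_{\HS}\to0 .
\end{equation}

We have $G\le C|h|$, and so $\Omega\le C\eta_n\tau$. The first claim follows from (\ref{jensen}) and from (\ref{momV}) with $j=n$. For $|\bz|\ge1$, Taylor's formula in (\ref{logf}) gives
\[
|g-\dot g|\le Ct^\delta e^{|s|}(|s|+|h_2|+|h_4|)^2\le Ce^{2|s|}(|s|+|h|)\,G .
\]
Also $|g|\le C\Omega$ and $|e^g-1-g|\le g^2e^{|g|}$. Therefore
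\[
|e^g-1-\dot g|\le C\eta_n\,\Omega\,\tau e^{C\eta_n\tau}\qquad(|\bz|\ge1).
\]
For large $n$, (\ref{momV}) with $j=n$ bounds $\tau e^{C\eta_n\tau}$ in $L^2(\nu)$. On $|\bz|<1$, the second order remainder of $f_{\theta+h}$ has $L^1$ norm at most $C|h|^2$ by Lemma \ref{lem:dagum}. There we use (\ref{low}) and $|h|t^2\le C\Omega(t)$. Altogether, the second order remainder of $Q_{\theta+h}(\mu)/Q_\theta(\mu)$ is at most $C\eta_n(\int\Omega^2\dd\nu)^{1/2}$ in modulus. By (\ref{upper}) and the min--max principle, $\|T_h-\dot T_h\|_{\HS}\le C\eta_n\rho(\theta,\theta+h)$. This proves (\ref{linear}).

Take $\theta_1=\theta$ in (\ref{LR}). By (\ref{linear}), $B_{\theta+h}=(\Id+T_h)^{-1}-\Id$ tends to zero in operator norm and differs from $-\dot T_h$ by $o(1)$ in Hilbert--Schmidt norm. Put $h=\mathbf I_n^{-1/2}v$, so that $\|\dot T_h\|_{\HS}^2=2|v|^2$. Then
\[
\log\frac{p_{\theta+h}}{p_\theta}=\tfrac12(\xi^\top\dot T_h\xi-\tr\dot T_h)-\tfrac12|v|^2+o_P(1).
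\]
The first term is linear in $v$. It converges in law to a centred normal variable with variance $|v|^2$, by Lyapunov's theorem, since $\|\dot T_h\|_{\rm op}\to0$. This is local asymptotic normality.

The deterministic term in (\ref{LR}) converges uniformly for bounded $v$. By (\ref{increments}), the increments of the random term have $\|\cdot\|_{\exp}$ norm at most $C|v-v'|$, so that term is asymptotically equicontinuous \cite[Theorem 2.2.4]{VW}. Thus the log-likelihood ratio converges in law, uniformly on compact sets, to $v^\top U-|v|^2/2$, with $U$ standard normal on $\R^4$. The limit is continuous with unique maximizer $U$, and the maximizers $\mathbf I_n^{1/2}(\widehat\theta_n-\theta)$ are tight. By the argmax theorem \cite[Theorem 3.2.2]{VW}, they converge in law to $U$.
\end{proof}

\end{document}
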